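\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{cl}{Corollary}
\newtheorem{assm}{Assumption}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

{\LARGE\flushleft Activation Sparsity Alone Controls Deep ReLU Networks: Sharp Laws for Pruning, Generalization and Interpolation\par}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}{\bf Abstract}\end{center}
This paper determines what sparse activation implies for a deep ReLU network whose widths and weights are unrestricted. Fix the dimension $n\ge2$ and the number $L$ of hidden layers. Suppose that the inputs are log-concave and activate on average $a_\ell\ge1$ units of layer $\ell$. Put $\Gamma=(a_1\cdots a_{L-1})^na_L$ and $\beta=n(L-1)+(n+1)/2$. We prove three laws. Keeping only the $O(\Gamma\varepsilon^{-\beta})$ most frequently active units of each layer leaves the output exactly unchanged outside a set of probability $\varepsilon$. Every network that fits $N$ samples has test error $O((\Gamma\log N/N)^{1/(\beta+1)})$, where $\Gamma$ is measured on the training set. Interpolating generic labels on $N$ random points takes $\Theta(N^{1/(n(L-1)+1)})$ active units per input. The first two laws are attained on the ball up to constant factors, including the logarithm. All three rest on a covering principle, by which a sparsely activated deep network coincides, on most inputs, with a controlled collection of three-layer networks.

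\section{Introduction}
Trained ReLU networks often activate few of their units on each input (Glorot et al., 2011; Li et al., 2023). Huang (2022) studied this through activation matrices, whose rows correspond to data points and whose columns correspond to the units of a layer. The matrix of the last hidden layer is the interpolation matrix. A unit of the first layer is active on a whole half-space, whereas later units can be active on smaller sets. From this, the sparse-matrix principle of that paper (its theorem 10) concludes that deeper networks may have sparser matrices.

The principle is qualitative. It does not say how sparse the matrices can be at a given depth, or what their sparsity tells us about a solution. Does a sparse solution need its many rarely used units? Can it miss the function that produced the data, a danger pointed out after theorem 3 of Huang (2022)? We answer these questions using only the number of nonzero entries of each activation matrix.

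Existing generalization bounds for sparse activation need more information. Those of Awasthi et al. (2024) and Li et al. (2026) concern one hidden layer and involve the size of the weights. Those of Muthukumar and Sulam (2023) allow more layers, and use norms and the stability of activations. Awasthi et al. also remarked that it is unclear whether sparsely activated networks can be represented with fewer units. Li et al. showed this for one hidden layer that is sparse at every point of a polytope, or of a ball when the biases vanish. For Boolean inputs, the number of active units is studied as energy complexity (Uchizawa et al., 2006; Uchizawa and Abe, 2021).

The closest mechanism to ours is that of Liang et al. (2025). For one hidden layer under a bound on the Hessian of the loss, they use the fact that a hyperplane passing through the bulk of the data belongs to a frequently active unit. They and Li et al. (2026) also use disjoint spherical caps for lower bounds. We use both ideas. The difficulty of deep layers is that a later unit can be active on an arbitrarily small set in the middle of the data. Counting linear regions (Raghu et al., 2017) does not resolve this, since their number is unbounded when the widths are.

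\subsection{Arrangements and Contributions}
Section 2 describes the model. Section 3 proves the covering principle (theorem \ref{t:cover}), from which all our bounds on arbitrary networks follow. Section 4 constructs the networks that attain these bounds.

Section 5 gives the optimal guarantee for deleting rarely active units (theorems \ref{t:prune} and \ref{t:prunelow}). This is the pruning criterion proposed by Hu et al. (2016).

Section 6 shows that sparsity on the training set is enough for generalization (theorem \ref{t:gen}), and that the rate obtained is exact (theorem \ref{t:genlow}). To our knowledge, no earlier generalization bound depends on the network only through its depth and its activation counts.

Section 7 turns the sparse-matrix principle into a sharp law for random data (theorem \ref{t:int} and corollary \ref{c:law}). Section 8 discusses the scope of the results.

\subsection{Notes and Notations}
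\begin{itemize}
\item[1.] The input dimension $n\ge2$ and the number $L\ge1$ of hidden layers are fixed. As in Huang (2022), a three-layer network has $L=1$.
\item[2.] Positive constants $C,c$ depend only on $n$, $L$ and the number $\kappa$ of assumption \ref{a:mu}, and may change from line to line. We write $X\asymp Y$ for $cY\le X\le CY$. The sample size $N$ is assumed to exceed such a constant.
\item[3.] Ellipsoids are open and nondegenerate, and $2E$ is the dilation of an ellipsoid $E$ by the factor $2$ about its center.
\item[4.] The exponents used throughout are
\[
\beta_\ell=n(\ell-1)+\frac{n+1}{2},\qquad \beta=\beta_L,\qquad q=n(L-1)+1.
\]
\end{itemize}

\section{Activity of ReLU Networks}
\subsection{Model Description}
A network has $L$ hidden layers of arbitrary finite widths. A hidden unit $u$ outputs $\sigma(z_u(x))$, where $\sigma(s)=\max(0,s)$ and $z_u$ is an affine function of the input $x\in\R^n$ and of the outputs of earlier layers. The output $f$ is an affine function of $x$ and of the hidden outputs. Thus skip connections are allowed, although our constructions use none.

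The unit $u$ is \emph{active} at $x$ if $z_u(x)>0$. The active units form the \emph{route} of $x$. Let $k_\ell(x)$ be their number in layer $\ell$.

\begin{dfn}
Under a probability measure $\nu$, the firing rate of $u$ is $\nu\{z_u>0\}$, and the activity of layer $\ell$ is $a_\ell=\max\{1,\int k_\ell\,d\nu\}$. Put
\begin{equation}
A_\ell=(a_1\cdots a_{\ell-1})^n,\qquad \Gamma=A_La_L,
\end{equation}
with $A_1=1$. We write $a_\ell(\nu)$ and $\Gamma(\nu)$ to display the measure.
\end{dfn}

\begin{assm}\label{a:mu}
The input distribution $\mu$ has a density between $\rho/\kappa$ and $\kappa\rho$, where $\rho$ is a log-concave probability density on $\R^n$ and $\kappa\ge1$.
\end{assm}

This assumption holds throughout. It includes all nondegenerate Gaussians and the uniform distributions on all convex bodies. Let $x_1,\dots,x_N$ be independent samples of $\mu$, with empirical measure $\mu_N$. The activation matrix of layer $\ell$ is $(\sigma(z_u(x_i)))_{i,u}$, and it has $N\int k_\ell\,d\mu_N$ nonzero entries.

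\subsection{Preliminaries}
Besides the inequalities of Chernoff and McDiarmid, we use the following known results.

\begin{lem}\label{l:geo}
Let $K\subset\R^n$ be nonempty, bounded, open and convex. For $x\in K$, put $M_x=(K-x)\cap(x-K)$.
\begin{itemize}
\item[(a)] (John, 1948.) $K$ contains an ellipsoid whose concentric $n$-fold dilation contains $K$. If $K=-K$, it can be centered at $0$.
\item[(b)] (B\'ar\'any and Larman, 1988; see also B\'ar\'any, 2008.) For all $t>0$,
\[
\vol\{x\in K:\vol M_x\le t\vol K\}\le Ct^{2/(n+1)}\vol K.
\]
\end{itemize}
\end{lem}

The set $x+M_x$ is the Macbeath region of $x$. Part (b) is the upper bound for the wet part of a convex body, combined with the comparison between Macbeath regions and minimal caps.

\begin{lem}\label{l:vc}
\begin{itemize}
\item[(a)] (See Devroye et al., 1996, chapter 13.) If $\phi$ ranges over a linear space of functions of dimension $s$, and $\phi_0$ is fixed, the sets $\{\phi>\phi_0\}$ cut out at most $(2N+1)^{s+1}$ subsets of any $2N$ points.
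\item[(b)] (Vapnik's inequality; see Anthony and Shawe-Taylor, 1993.) Suppose that a class of events cuts out at most $\Pi$ subsets of any $2N$ points. Let $P_N$ be the empirical measure of $N$ independent samples of $P$, and let $\eta>0$. With probability at least $1-4\Pi e^{-N\eta/4}$, every event $S$ of the class satisfies $P(S)-P_N(S)\le\sqrt{\eta P(S)}$, and hence $P(S)\le2P_N(S)+\eta$.
\end{itemize}
\end{lem}

The next definition lets us treat $\mu$ and $\mu_N$ together.

\begin{dfn}
A probability measure $\nu$ is $\tau$-fair if $\mu(E)\le2\nu(E)+\tau$ for every ellipsoid $E$.
\end{dfn}

The measure $\mu$ is $0$-fair. Ellipsoids are positivity sets of quadratic polynomials, so lemma \ref{l:vc} gives a constant $C$ such that
\begin{equation}\label{e:fair}
\mu_N\text{ is $\tau_N$-fair with probability at least }1-N^{-2},\qquad \tau_N=\frac{C\log N}{N}.
\end{equation}
This event does not refer to any network.

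\section{Covering Principle}
\subsection{Preliminaries}
We first cover a convex set by ellipsoids that can be doubled inside it. The packing argument is the usual one for Macbeath regions (Ewald et al., 1970; Abdelkader and Mount, 2018).

\begin{lem}\label{l:whitney}
Every nonempty bounded open convex set $K$ is the union of a countable family $\mathcal W(K)$ of ellipsoids with the following properties. The doubles $2E$ lie in $K$, each point lies in at most $C$ of them, and for all $t>0$,
\begin{equation}\label{e:whitney}
\sum_{E\in\mathcal W(K):\ \vol E\le t\vol K}\vol E\le Ct^{1/\beta_1}\vol K.
\end{equation}
\end{lem}
\begin{proof}
For $0<r<1$ we have
\begin{equation}\label{e:mac}
y\in x+rM_x\quad\Longrightarrow\quad(1-r)M_x\subset M_y\subset(1+r)M_x.
\end{equation}
Indeed, write $y=x+rb$ with $b\in M_x$. If $v\in M_x$, then $y\pm(1-r)v\in x+M_x\subset K$. If $v\in M_y$, then
\[
x\pm\frac{v}{1+r}=\frac{(y\pm v)+r(x-b)}{1+r}\in K.
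\]

Take $r=1/(12n)$ and a maximal set $Z\subset K$ for which the open sets $z+rM_z$ are pairwise disjoint. It is countable. Choose centered ellipsoids $J_z\subset M_z\subset nJ_z$, and let $\mathcal W(K)$ consist of the sets $E_z=z+J_z/4$.

For $x\in K$, the set $x+rM_x$ meets some $z+rM_z$. Applying equation \ref{e:mac} at a common point gives $M_x\subset2M_z$. Thus $x\in z+3rM_z\subset E_z$, and the family covers $K$.

We have $2E_z\subset z+M_z/2\subset K$. If $y\in2E_z$, then $M_z/2\subset M_y\subset3M_z/2$. So $z+rM_z$ lies in $y+2M_y$ and has volume at least $(2r/3)^n\vol M_y$. By disjointness, this happens for at most $(3/r)^n$ points $z$.

Finally, $y\in E_z$ implies $\vol M_y\le(6n)^n\vol E_z$. The ellipsoids in equation \ref{e:whitney} therefore lie in $\{y:\vol M_y\le(6n)^nt\vol K\}$. Bounded overlap and lemma \ref{l:geo}(b) finish the proof.
\end{proof}

\begin{dfn}
A set $E$ is $\ell$-regular for a network if each unit of the layers before $\ell$ is active either everywhere or nowhere on $E$. Let $h_\ell(E)$ be one plus the number of units of layer $\ell$ that are active somewhere on $E$.
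\end{dfn}

On an $\ell$-regular set, each $z_u$ of layer $\ell$ is affine in $x$. Let $\mathcal G_h$ be the class of functions that are an affine function plus a linear combination of $h-1$ ReLUs of affine functions. On an $L$-regular set $E$, the output $f$ agrees with a member of $\mathcal G_{h_L(E)}$.

\subsection{Main Result}
We begin with uniform distributions.

\begin{lem}\label{l:key}
Let $\lambda$ be the uniform probability measure on a bounded open convex set $\Omega$. Let $\nu$ be a finite measure such that $\nu(E)\ge\lambda(E)$ for every ellipsoid $E\subset\Omega$ with $\lambda(E)\ge\tau$. Given a network, let $b_\ell\ge\max\{1,\int k_\ell\,d\nu\}$ and $B_\ell=(b_1\cdots b_{\ell-1})^n$.

For each $\ell$ and each positive $t\ge2^n\tau$, there is a finite family $\mathcal E$ of $\ell$-regular ellipsoids in $\Omega$, each with $\lambda(E)>t$, such that
\[
\lambda\Big(\Omega\setminus\bigcup\mathcal E\Big)\le C(B_\ell t)^{1/\beta_\ell},\qquad
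\sum_{E\in\mathcal E}h_\ell(E)\le\frac{Cb_\ell}{t}.
\]
Each unit $u$ of layer $\ell$ that is active somewhere on $\bigcup\mathcal E$ has $\nu\{z_u>0\}>2^{-n}t$.
\end{lem}
\begin{proof}
We build a tree of ellipsoids, charge their units to the activity, and then bound the measure of the small ellipsoids.

\textbf{Part 1}. Put $\mathcal K_0=\{\Omega\}$. Given a family $\mathcal K_{\ell-1}$ of open convex $\ell$-regular sets, let $\mathcal E_\ell$ consist of the members of $\mathcal W(K)$ for all $K\in\mathcal K_{\ell-1}$, counted with multiplicity.

On $E\in\mathcal E_\ell$, only $h_\ell(E)-1$ units of layer $\ell$ are ever active. Removing their zero hyperplanes divides $E$ into at most
\[
\sum_{i=0}^n\binom{h_\ell(E)-1}{i}\le h_\ell(E)^n
\]
disjoint open convex cells, which are $(\ell+1)$-regular. Let $\mathcal K_\ell$ be the family of all these cells.

By induction, $\mathcal E_\ell$ covers $\Omega$ up to a null set, and each point lies in at most $C$ of the doubles of its members. In particular, $\sum_{E\in\mathcal E_\ell}\lambda(E)\le C$.

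\textbf{Part 2}. Let $E\in\mathcal E_\ell$ have $\lambda(E)\ge2^n\tau$, and let a unit $u$ of layer $\ell$ be active at $y\in E$. The function $z_u$ is affine on $2E$, because $2E$ lies in a member of $\mathcal K_{\ell-1}$. Use coordinates in which $E$ is the unit ball, and let $e$ be a unit vector along the gradient of $z_u$, arbitrary if the gradient vanishes. The ball with center $y+e/2$ and radius $1/2$ lies in $2E$, and $z_u>0$ on it. Hence
\begin{equation}\label{e:rate}
\nu(\{z_u>0\}\cap2E)\ge2^{-n}\lambda(E).
\end{equation}
Summing over $u$ and $E$, and using bounded overlap, we obtain
\begin{equation}\label{e:budget}
\sum_{E\in\mathcal E_\ell:\ \lambda(E)\ge2^n\tau}h_\ell(E)\lambda(E)
\le C+2^n\sum_{E\in\mathcal E_\ell}\int_{2E}k_\ell\,d\nu\le Cb_\ell.
\end{equation}

\textbf{Part 3}. Define
\[
F_\ell(t)=\sum_{E\in\mathcal E_\ell:\ \lambda(E)\le t}\lambda(E),\qquad
G_\ell(t)=\sum_{K\in\mathcal K_\ell:\ \lambda(K)\le t}\lambda(K).
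\]
We claim that for all positive $t\ge2^n\tau$,
\begin{equation}\label{e:F}
F_\ell(t)\le C(B_\ell t)^{1/\beta_\ell}.
\end{equation}
For $\ell=1$ this is equation \ref{e:whitney}. Assume it for $\ell$, and put $\varepsilon=(B_{\ell+1}t)^{1/\beta_{\ell+1}}$. We first show that $G_\ell(t)\le C\varepsilon$. By part 1 we may suppose $\varepsilon<1$. Set
\[
H=b_\ell/\varepsilon\ge1,\qquad s=tH^n\ge t.
\]
Since $\beta_{\ell+1}=\beta_\ell+n$, we have $B_\ell s=\varepsilon^{\beta_\ell}$. Sort the cells counted by $G_\ell(t)$ according to the ellipsoid $E$ that they come from.
\begin{itemize}
\item Those with $\lambda(E)\le s$ contribute at most $F_\ell(s)\le C\varepsilon$.
\item Those with $\lambda(E)>s$ and $h_\ell(E)>H$ contribute at most $Cb_\ell/H=C\varepsilon$, by equation \ref{e:budget}.
\item Each remaining $E$ contributes at most $t\,h_\ell(E)^n\le tH^{n-1}h_\ell(E)\lambda(E)/s$. By equation \ref{e:budget}, their total is at most $Cb_\ell/H=C\varepsilon$.
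\end{itemize}
Thus $G_\ell(t)\le C(B_{\ell+1}t)^{1/\beta_{\ell+1}}$ for all positive $t\ge2^n\tau$. Now apply equation \ref{e:whitney} in each cell and group the cells dyadically by measure:
\begin{align*}
F_{\ell+1}(t)&\le C\sum_{K\in\mathcal K_\ell}\lambda(K)\min\{1,(t/\lambda(K))^{1/\beta_1}\}\\
&\le C\sum_{j\ge0}2^{-j/\beta_1}G_\ell(2^jt)
\le C\varepsilon\sum_{j\ge0}2^{-j(1/\beta_1-1/\beta_{\ell+1})}.
\end{align*}
The series converges because $\beta_{\ell+1}>\beta_1$. This proves equation \ref{e:F}.

Take $\mathcal E=\{E\in\mathcal E_\ell:\lambda(E)>t\}$. The three conclusions follow from equations \ref{e:F}, \ref{e:budget} and \ref{e:rate}, respectively. The second also shows that $\mathcal E$ is finite.
\end{proof}

\begin{thm}[Covering principle]\label{t:cover}
Let $\nu$ be $\tau$-fair, and measure activities and firing rates under $\nu$. For every network, every layer $\ell$ and every positive $t\ge\tau$, there is a finite family $\mathcal E$ of $\ell$-regular ellipsoids such that:
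\begin{itemize}
\item[(a)] $\mu(\R^n\setminus\bigcup\mathcal E)\le C(A_\ell t)^{1/\beta_\ell}$;
\item[(b)] $\sum_{E\in\mathcal E}h_\ell(E)\le Ca_\ell/t$;
\item[(c)] no unit of layer $\ell$ with firing rate at most $t$ is active anywhere on $\bigcup\mathcal E$;
\item[(d)] $\mu(E)\le4\nu(E)$ for all $E\in\mathcal E$.
\end{itemize}
\end{thm}
\begin{proof}
Take $\rho$ upper semicontinuous, and translate so that it attains its maximum $\rho_0$ at $0$. For $j\ge1$, let $\Omega_j$ be the interior of $\{\rho\ge e^{-j}\rho_0\}$. Log-concavity gives $\Omega_j\subset j\Omega_1$. These sets are nonempty, convex and of finite volume, hence bounded. Let $\lambda_j$ be the uniform probability measure on $\Omega_j$, and put $w_j=e^{-j}\rho_0\vol\Omega_j$. Then
\begin{equation}\label{e:mix}
w_j\le\min\{1,e^{1-j}j^n\},\qquad w_j\lambda_j\le\kappa\mu,\qquad \mu\le e\kappa\sum_{j\ge1}w_j\lambda_j.
\end{equation}

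If an ellipsoid $E\subset\Omega_j$ has $\lambda_j(E)\ge2\kappa\tau/w_j$, then $\mu(E)\ge2\tau$. Fairness gives $\mu(E)\le4\nu(E)$, and so $\lambda_j(E)\le4\kappa\nu(E)/w_j$. We can therefore apply lemma \ref{l:key} on $\Omega_j$ to the measure $4\kappa\nu/w_j$, with
\[
\tau_j=\frac{2\kappa\tau}{w_j},\qquad b_i=\frac{4\kappa a_i}{w_j},\qquad t_j=\frac{2^{n+3}\kappa j^2t}{w_j}.
\]
Let $\mathcal E$ be the union of the resulting families. We have just verified (d). The $j$th family contributes at most $Ca_\ell/(j^2t)$ to the sum in (b), which proves (b) and finiteness. A unit of layer $\ell$ that is active on the $j$th family has firing rate greater than $2^{-n}t_jw_j/(4\kappa)=2j^2t$, which proves (c).

By equation \ref{e:mix}, the uncovered probability is at most
\[
C\sum_jw_j\big(A_\ell\,t\,j^2w_j^{-n(\ell-1)-1}\big)^{1/\beta_\ell}
=C(A_\ell t)^{1/\beta_\ell}\sum_jj^{2/\beta_\ell}w_j^{(n-1)/(2\beta_\ell)}.
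\]
The last series is bounded by a constant, since $n\ge2$ and $w_j\le e^{1-j}j^n$.
\end{proof}

\begin{rmk}
Take $\nu=\mu$, $\ell=L$ and $t=c\varepsilon^\beta/A_L$. Outside a set of probability $\varepsilon$, the network is then described by three-layer networks on ellipsoids, with $O(\Gamma\varepsilon^{-\beta})$ real parameters in all.
\end{rmk}

\section{Construction of Sparse Routes}
We route an input down a tree of boxes while keeping all other branches inactive. Tree routing is a familiar idea (see, e.g., Belcak and Wattenhofer, 2023). Here the routing must itself be done by ReLUs, and their activity is counted.

\subsection{Routes through Boxes}
An \emph{interval system} of type $(g_1,\dots,g_{L-1})$ starts from $[0,1]$ at level $0$. Each interval of level $\ell-1$ contains in its interior $g_\ell$ disjoint closed intervals of level $\ell$. A \emph{box} is a product of $n$ intervals of the same level, and a \emph{leaf} is a box of level $L-1$.

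\begin{lem}\label{l:route}
Given an interval system, there are $L-1$ hidden layers with input $\xi\in\R^n$, and for each leaf $Q$ a signal $s_Q(\xi)\in\R^n$ that is affine in the outputs of layer $L-1$ (in $\xi$ if $L=1$), with the following properties. Call $Q$ live at $\xi$ if $s_Q(\xi)$ has a positive coordinate.
\begin{itemize}
\item[(a)] $s_Q(\xi)=\xi$ on $Q$, and at most one leaf is live at any $\xi$.
\item[(b)] At most $4ng_\ell$ units of layer $\ell$ are active at any $\xi$.
\item[(c)] If $\xi$ has no positive coordinate, no unit is active and no leaf is live.
\item[(d)] If $L\ge2$ and a finite set $D$ is given, we can arrange that a leaf is live at a point of $D$ only when it contains that point.
\end{itemize}
\end{lem}
\begin{proof}
We define signals for boxes level by level, starting from $s=\xi$. At level $\ell$, choose $\eta>0$ so small that the intervals, enlarged by $\eta$ at both ends, are disjoint and lie in $(0,1)$. For each box $Q$ of level $\ell-1$, each coordinate $i$, and each interval $I=[l,l']$ of level $\ell$ in the $i$th side of $Q$, introduce the four units
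\[
\sigma(s_{Q,i}-d),\qquad d\in\{l-\eta,\ l,\ l',\ l'+\eta\}.
\]
They can be active only when $Q$ is live, so (b) follows from (a) for level $\ell-1$.

Let $\chi_I$ and $\psi_I$ be the continuous functions that equal $1$ and the identity on $I$, respectively, vanish outside $(l-\eta,l'+\eta)$, and are affine on the two gaps. They take values in $[0,1]$, and $\chi_I(s_{Q,i})$ and $\psi_I(s_{Q,i})$ are linear combinations of the four units. For a child $Q'=I_1\times\cdots\times I_n$ of $Q$, put
\begin{equation}
s_{Q',i}=\psi_{I_i}(s_{Q,i})+\sum_{j=1}^n\chi_{I_j}(s_{Q,j})-n.
\end{equation}
On $Q'$ this equals $\xi_i$. It can be positive only if every $\chi_{I_j}(s_{Q,j})$ is positive, that is, if $s_Q$ lies in the enlarged box of $Q'$. Then $Q$ is live and no other child of $Q$ is live. This proves (a) and (c) by induction.

For (d), also choose $\eta$ so small that enlarging a box adds no point of $D$. If $Q'$ is live at $\xi\in D$, then $s_Q(\xi)=\xi$ by induction, and hence $\xi\in Q'$.
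\end{proof}

A \emph{leaf unit} of $Q$ is a unit $\sigma(w\cdot s_Q-d)$ of layer $L$, where $d$ and all entries of $w$ are nonnegative. It is inactive unless $Q$ is live. Thus at any input the units of at most one leaf are active, and on a leaf only its own units can be active.

\subsection{Routes near the Boundary}
A route that few inputs use may contain many units at little cost in activity. The boundary of the ball has room for many such routes.

\begin{lem}\label{l:caps}
Let $\mu$ be uniform on the unit ball, let $b_1,\dots,b_L\ge1$, and let $0<\varepsilon\le c$. There are an integer $g\asymp b_L/\varepsilon$ and parallel copies of the network of lemma \ref{l:route}, each with its own affine coordinates $\xi$, with the following properties.
\begin{itemize}
\item[(a)] The copies belong to disjoint caps of the ball. On its own cap a copy has $|\xi|\le C$, and elsewhere in the ball all its coordinates are nonpositive.
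\item[(b)] The leaves are cubes in the coordinates $\xi$ and lie in the caps. They have a common measure $V\asymp\varepsilon^\beta/(b_1\cdots b_{L-1})^n$ and total measure $\asymp\varepsilon$.
\item[(c)] For every choice of at most $3g$ leaf units per leaf, $a_\ell(\mu)\le b_\ell$ for all $\ell$. With probability at least $1-e^{-c\varepsilon N}$, the same holds for $\mu_N$, simultaneously for all choices.
\end{itemize}
\end{lem}
\begin{proof}
For a unit vector $e$, rotate so that $e$ is the last coordinate vector, and put
\[
\zeta=\frac{1-x_n}{\varepsilon},\qquad \xi_n=n+1-\zeta,\qquad \xi_i=\xi_n+\frac{x_i}{\sqrt\varepsilon}\quad(i<n).
\]
Here $x_i$ denotes a coordinate of $x$. If $\xi\in[0,1]^n$, then $n\le\zeta\le n+1$ and
\[
\sum_{i<n}x_i^2\le(n-1)\varepsilon\le1-x_n\le1-x_n^2.
\]
So this cube lies in the ball, and its measure is $\asymp\varepsilon^{(n+1)/2}$.

Every point of the ball has $\sum_{i<n}x_i^2\le2\varepsilon\zeta$. If some $\xi_i>0$ there, then $\zeta<n+1+\sqrt{2\zeta}\le n+2+\zeta/2$. Thus the point belongs to the cap $\{\zeta<2n+4\}$, on which $|\xi|\le C$ and $|x-e|^2<(4n+8)\varepsilon$. By packing the sphere, choose $\asymp\varepsilon^{-(n-1)/2}$ vectors $e$ with disjoint caps. This proves (a).

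All caps lie in a shell of measure at most $C_1\varepsilon$, where $C_1=n(2n+4)$. Put $g_\ell=\lfloor b_\ell/(8nC_1\varepsilon)\rfloor$ and $g=g_L$. Form the interval system by cutting each interval of level $\ell-1$ into $g_\ell$ equal parts and keeping their middle halves. The $(g_1\cdots g_{L-1})^n$ leaves of a copy fill the fraction $2^{-n(L-1)}$ of its cube, which proves (b).

On the ball, $k_\ell$ is at most $4ng_\ell$ and vanishes outside the shell. By Chernoff's inequality, the shell has empirical measure at most $2C_1\varepsilon$ with the stated probability. Since $2C_1\varepsilon\cdot4ng_\ell\le b_\ell$, part (c) follows.
\end{proof}

On each leaf we use \emph{local coordinates} $v\in[0,1]^n$, obtained from $\xi$ by subtracting the lowest corner and dividing by the side length. If $w$ and $d$ are nonnegative, some leaf unit equals $\sigma(w\cdot v-d)$ on the leaf.

\section{Pruning by Firing Rates}
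To delete a unit is to replace its output by zero, leaving all other parameters unchanged.

\begin{thm}[Pruning law]\label{t:prune}
Let $\nu$ be $\tau$-fair and $m\ge1$. In each hidden layer of a network $f$, delete all but the $m$ units with the largest firing rates under $\nu$. The resulting network $f_m$ satisfies
\begin{equation}
\mu\{f_m\ne f\}\le C\big(\Gamma(\nu)\max\{1/m,\tau\}\big)^{1/\beta}.
\end{equation}
In particular, for $\nu=\mu$, width $\lceil C\Gamma\varepsilon^{-\beta}\rceil$ is enough for $\mu\{f_m\ne f\}\le\varepsilon$.
\end{thm}
\begin{proof}
Put $\delta=\Gamma\max\{1/m,\tau\}$. We may suppose $\delta\le1$. A deleted unit of layer $\ell$ has firing rate at most $a_\ell/m$. Apply theorem \ref{t:cover} with $t=\max\{a_\ell/m,\tau\}$, so that $A_\ell t\le\delta$. By (a) and (c), the inputs whose routes contain a deleted unit of that layer have probability at most $C\delta^{1/\beta_\ell}\le C\delta^{1/\beta}$. Sum over $\ell$. If the route of $x$ contains no deleted unit, induction over the layers shows that all outputs at $x$ are unchanged.
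\end{proof}

\begin{rmk}
By equation \ref{e:fair}, the firing rates may be computed on the same data that were used to train $f$. The proof applies to any number of output units.
\end{rmk}

No rule for deleting units has a better guarantee.

\begin{thm}\label{t:prunelow}
Let $\mu$ be uniform on the unit ball, let $m,b_1,\dots,b_L\ge1$, and put $\Gamma_b=(b_1\cdots b_{L-1})^nb_L$. There is a network $f$ with $a_\ell(\mu)\le b_\ell$ for all $\ell$ such that
\[
\mu\{f'\ne f\}\ge c\min\{1,(\Gamma_b/m)^{1/\beta}\}
\]
whenever $f'$ is obtained by deleting units and has at most $m$ units in layer $L$.
\end{thm}
\begin{proof}
Apply lemma \ref{l:caps} with $\varepsilon=c_1\min\{1,(\Gamma_b/m)^{1/\beta}\}$. Give each leaf the $g$ units $\sigma(v_1-j/(2g))$, $0\le j<g$. Each is active on at least half of its leaf. Their total number is $\asymp g\varepsilon/V\asymp\Gamma_b\varepsilon^{-\beta}$, which is at least $2m$ when $c_1$ is a small constant. So at least half of the leaves lose a unit. Consequently, on a set of measure at least $c\varepsilon$, some deleted unit of layer $L$ is active in $f$.

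It remains to exclude cancellation. Write $f=\sum_u\alpha_u\phi_u$ and $f'=\sum_u\alpha_u\phi'_u$ in terms of the outputs of layer $L$, with $\phi'_u=0$ for deleted units. For each of the finitely many deletion patterns, divide $\R^n$, up to a null set, into finitely many open polyhedra on which all $\phi_u$ and $\phi'_u$ are affine. On a polyhedron where some deleted $\phi_u$ is not identically zero, the identity $f=f'$ confines $\alpha$ to a proper subspace. Choose $\alpha$ outside all these subspaces. Then $f\ne f'$ almost everywhere on each such polyhedron.
\end{proof}

\section{Generalization of Sparse Solutions}
\subsection{Model Description}
Let $(x_i,y_i)$, $1\le i\le N$, be independent samples of any distribution on $\R^n\times\R$ with input marginal $\mu$. Fix one of two notions of error. For classification, $f$ errs at $(x,y)$ if $yf(x)\le0$. For regression with a fixed tolerance $\delta\ge0$, it errs if $|f(x)-y|>\delta$. The case $\delta=0$ is exact interpolation. Let $\err(f)$ be the probability of an error, and $\err_N(f)$ its frequency in the sample.

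\subsection{Main Results}
\begin{thm}[Generalization law]\label{t:gen}
With probability at least $1-1/N$, every network with $L$ hidden layers, whatever its widths and weights, satisfies
\begin{equation}
\err(f)\le2\err_N(f)+C\Big(\frac{\Gamma(\mu_N)\log N}{N}\Big)^{1/(\beta+1)}.
\end{equation}
\end{thm}
\begin{proof}
\textbf{Part 1}. For an integer $P\ge1$, let $\mathcal A_P$ be the class of events
\[
\bigcup_j\{(x,y):x\in E_j\text{ and }\phi_j\text{ errs at }(x,y)\},
\]
where the $E_j$ are ellipsoids, $\phi_j\in\mathcal G_{h_j}$ and $\sum_jh_j\le P$.

Fix $2N$ points. By lemma \ref{l:vc}(a), the units of a member of $\mathcal G_h$ have at most $N^{Ch}$ activation patterns on them. For a fixed pattern, the vector of function values lies in a linear space of dimension at most $(n+1)h$. The same lemma then gives at most $N^{Ch}$ error patterns, and at most $N^C$ subsets cut out by ellipsoids. There are at most $2^P$ lists $(h_j)$. Hence $\mathcal A_P$ cuts out at most $N^{CP}$ subsets.

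Apply lemma \ref{l:vc}(b) with failure probability $N^{-2P}$ for each $P$, and use equation \ref{e:fair}. With probability at least $1-1/N$, the measure $\mu_N$ is $\tau_N$-fair and, for all $P$, every event of $\mathcal A_P$ has probability at most twice its frequency plus $CP\tau_N$.

\textbf{Part 2}. On this event take any network, and put $\varepsilon=(\Gamma\tau_N)^{1/(\beta+1)}$. We may suppose $\varepsilon\le1$. Apply theorem \ref{t:cover} with $\nu=\mu_N$, $\ell=L$ and $t=a_L\tau_N/\varepsilon\ge\tau_N$. Since $A_Lt=\varepsilon^\beta$, the ellipsoids miss probability at most $C\varepsilon$. Moreover,
\[
P:=\sum_Eh_L(E)\le Ca_L/t=C\varepsilon/\tau_N.
\]
The event that $x$ is covered and $f$ errs is empty or belongs to $\mathcal A_P$. Its frequency is at most $\err_N(f)$, so its probability is at most $2\err_N(f)+C\varepsilon$. Adding the uncovered probability proves the theorem.
\end{proof}

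\begin{cl}
Suppose that the labels are noisy, in the sense that every function has error at least $\eta>0$. With probability at least $1-1/N$, every network with $\err_N(f)\le\eta/4$ has $\Gamma(\mu_N)\ge c\eta^{\beta+1}N/\log N$.
\end{cl}
\begin{proof}
The last term in theorem \ref{t:gen} must be at least $\eta/2$.
\end{proof}

If every activity is at most $a$, then $\Gamma\le a^q$. The next theorem shows that the resulting bound is the exact order of the error of the worst such solution, for every $a$.

\begin{thm}\label{t:genlow}
Let $\mu$ be uniform on the unit ball, let every label be $-1$, and let $a\ge1$. With probability at least $1-1/N$, there is a network with $f(x_i)=-1$ for all $i$, with $a_\ell(\mu_N)\le a$ for all $\ell$, and with
\[
\err(f)\ge c\min\Big\{1,\Big(\frac{a^q\log N}{N}\Big)^{1/(\beta+1)}\Big\}.
\]
\end{thm}
\begin{proof}
The network will err on strips that contain no sample point. The logarithm comes from searching for these strips in many directions.

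\textbf{Part 1}. Let $\varepsilon$ be $c_1$ times the minimum in the statement, for a small constant $c_1$ chosen below. Apply lemma \ref{l:caps} with all $b_\ell=a$. Since $q\le\beta$, we have, with constants independent of $c_1$,
\begin{equation}\label{e:Vg}
\frac Vg\le\frac{C\varepsilon^{\beta+1}}{a^q}\le Cc_1^{\beta+1}\frac{\log N}{N},\qquad
g\ge c\Big(\frac{N}{\log N}\Big)^{1/(\beta+1)}.
\end{equation}
Put $\gamma=1/(100(\beta+1))$ and $r=\lceil N^\gamma\rceil$. In each leaf consider the $rg$ strips
\begin{equation}\label{e:strip}
\frac12+\frac{j}{2g}<v_2+\frac{i}{2r}v_1<\frac12+\frac{j+1}{2g},\qquad0\le i<r,\quad0\le j<g.
\end{equation}
Each has measure $V/(2g)$. Its \emph{core}, where the middle expression lies in the middle half of its range, has measure $V/(4g)$. A linear combination of three leaf units gives a nonnegative \emph{tent}, which on the leaf vanishes outside the strip and is at least $1/2$ on the core.

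For a strip $S$, let $T_S=S$ if $L\ge2$. If $L=1$, let $T_S$ consist of all points of the ball satisfying equation \ref{e:strip}; by lemma \ref{l:caps}(a), they lie in the corresponding cap. Call $S$ \emph{empty} if $T_S$ contains no sample point. The tent of an empty strip vanishes on the whole sample. For $L\ge2$ we ensure this by lemma \ref{l:route}(d), which affects neither the leaves nor the activity bounds.

Within a leaf, the sets $T_S$ with the same $i$ are disjoint, and different slopes differ by at least $1/(2r)$. Since the caps are bounded in the coordinates $\xi$, distinct strips of one leaf satisfy
\begin{equation}\label{e:T}
\mu(T_S)\le CV/g,\qquad\mu(T_S\cap T_{S'})\le CrV/g^2.
\end{equation}
Fix $c_1$ so small that $\mu(T_S)\le\gamma\log N/(2N)$.

\textbf{Part 2}. The strip $S$ is empty with probability $p_S=(1-\mu(T_S))^N\ge N^{-\gamma}\ge1/r$. Two distinct strips of one leaf are both empty with probability at most
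\[
\big((1-\mu(T_S))(1-\mu(T_{S'}))+\mu(T_S\cap T_{S'})\big)^N
\le p_Sp_{S'}e^{4N\mu(T_S\cap T_{S'})}\le2p_Sp_{S'}.
\]
The last step holds for large $N$, because equations \ref{e:Vg} and \ref{e:T} bound the exponent by $Cr\log N/g$, which tends to zero.

Put $p=1/(16r)$, and mark each empty strip independently with probability $p/p_S$. A strip is then marked with probability $p$, and two strips of one leaf with probability at most $2p^2$. In a leaf, the intersections of strips with two given distinct slopes have total measure at most $V$. By inclusion and exclusion, the union of the marked cores of the leaf has expected measure at least
\[
rgp\cdot\frac{V}{4g}-2p^2\binom r2V\ge\Big(\frac{rp}{4}-(rp)^2\Big)V.
\]
Let $X$ be the number of marked strips in the leaf, and keep only $g$ of them if $X>g$. We discard at most $X(X-1)/g$ strips, so the expected loss of measure is at most
\[
\frac{2p^2(rg)^2}{g}\cdot\frac{V}{4g}=\frac{(rp)^2V}{2}.
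\]
As $rp=1/16$, the remaining cores cover expected measure at least $V/128$.

\textbf{Part 3}. Let $Z$ be the largest measure of a union of cores obtained by choosing at most $g$ empty strips in each leaf. It is a function of the sample alone, and part 2 gives $\mathbb EZ\ge c\varepsilon$. A point belongs to at most $r$ of the sets $T_S$. Changing one sample point therefore changes $Z$ by at most $rV/(4g)\le Cr\log N/N$. McDiarmid's inequality gives
\[
\Pr\{Z<\mathbb EZ/2\}\le\exp\Big(-\frac{c\varepsilon^2N}{(r\log N)^2}\Big).
\]
Since $\beta\ge3/2$, we have $\varepsilon\ge cN^{-2/5}$ and $r\le2N^{1/250}$. So this probability and the failure probability in lemma \ref{l:caps}(c) add up to at most $1/N$.

Choose strips attaining $Z$, and let $f$ be $-1$ plus $2(1+\delta)$ times the sum of their tents, with $\delta=0$ for classification. It uses at most $3g$ leaf units per leaf, equals $-1$ on the sample, and errs on every chosen core.
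\end{proof}

\begin{rmk}
Theorem \ref{t:genlow} concerns what can be inferred from a perfect fit and the activation counts. It is not a lower bound for every learning algorithm.
\end{rmk}

\section{Application in Interpolations}
We return to the sparse-matrix principle. Both bounds in this section hold for every distribution satisfying assumption \ref{a:mu}.

\begin{thm}\label{t:int}
Each of the following holds with probability at least $1-N^{-2}$.
\begin{itemize}
\item[(a)] For all $y\in\R^N$ outside a finite union of proper subspaces, every network with $f(x_i)=y_i$ for all $i$ satisfies, under $\mu_N$,
\begin{equation}\label{e:int}
(a_1\cdots a_{L-1})^n\max\{a_L,\log N\}\ge cN.
\end{equation}
\item[(b)] Fix in advance positive integers $g_\ell$ with $g_L\ge\log N$ and $(g_1\cdots g_{L-1})^ng_L\ge N$. There is a network with $k_\ell(x)\le Cg_\ell$ for all $\ell$ and all $x\in\R^n$, whose interpolation matrix is $N\times N$ and nonsingular. After reordering, this matrix is block-diagonal with triangular blocks.
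\end{itemize}
\end{thm}
\begin{proof}
\textbf{Part 1}. Call $y$ generic if, for every $h$, no member of $\mathcal G_h$ fits more than $(n+1)h$ of the pairs $(x_i,y_i)$. For a fixed activation pattern, the values of a member of $\mathcal G_h$ lie in a space of dimension at most $(n+1)h$. Only $h<N$ matters, and there are finitely many patterns and subsets of the sample. So the nongeneric vectors lie in finitely many proper subspaces.

Suppose that $\mu_N$ is $\tau_N$-fair and that $f$ fits a generic $y$. Put $t=c_1/A_L$, with $c_1$ so small that the bound in theorem \ref{t:cover}(a) for $\ell=L$ is at most $1/2$. If $t<\tau_N$, then $A_L\log N\ge cN$. Otherwise the theorem applies. By genericity, each of its ellipsoids contains at most $(n+1)h_L(E)$ sample points. Hence
\[
\frac N2\le N\sum_E\mu(E)\le4N\sum_E\mu_N(E)\le4(n+1)\sum_Eh_L(E)\le CA_La_L.
\]
This proves (a).

\textbf{Part 2}. Affine changes of the input can be absorbed into the first layer. In the notation of the proof of theorem \ref{t:cover}, lemma \ref{l:geo}(a) lets us assume that $\Omega_1$ has volume at least $1$ and diameter at most $C$. Then $\rho_0\le e$, and $\Omega_j\subset j\Omega_1$ gives $\rho(x)\le Ce^{-c|x|}$. Thus $\mu\le C\pi^{\otimes n}$ for a suitable Laplace distribution $\pi$ on $\R$.

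Cut $\R$ into $g_1$ intervals of equal $\pi$-measure, cut each of these into $g_2$ such intervals, and continue to level $L-1$. A product of $n$ intervals of the last level has $\mu$-measure at most $C(g_1\cdots g_{L-1})^{-n}\le Cg_L/N$. Condition on one sample point, apply Chernoff's inequality to the others, and take a union bound over the $N$ points. As $g_L\ge\log N$, with probability at least $1-N^{-2}$ no product contains more than $Cg_L$ sample points.

Almost surely the points are distinct and none of their coordinates is a cut point. Rescale so that all cut points and sample coordinates lie in $(0,1)$. Intersect the intervals with $[0,1]$, and shorten those of level $\ell$ by $\ell\eta$ at both ends. For small $\eta$ this is an interval system whose leaves contain the sample. Apply lemma \ref{l:route}.

Inside each leaf we use the triangular construction of Zhang et al. (2017). Choose $w$ with positive entries so that the positive numbers $w\cdot x_i$ are distinct, and let $\eta'>0$ be smaller than these numbers and the gaps between them. For $x_i$ in the leaf $Q$, add the leaf unit
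\[
\sigma(w\cdot s_Q-w\cdot x_i+\eta').
\]
It is active at $x_j$ exactly when $x_j\in Q$ and $w\cdot x_j\ge w\cdot x_i$. So each leaf gives a triangular block with positive diagonal. Each leaf has at most $Cg_L$ units, which proves (b).
\end{proof}

\begin{cl}[Sparse-matrix law]\label{c:law}
With probability at least $1-1/N$, for almost every label vector, the least total number of nonzero entries in the activation matrices of an interpolating network with $L$ hidden layers is
\begin{equation}
\asymp N^{1+\frac{1}{n(L-1)+1}}.
\end{equation}
\end{cl}
\begin{proof}
For the upper bound, take $g_\ell=\lceil N^{1/q}\rceil$ in theorem \ref{t:int}(b) and solve for the output weights. For the lower bound, let $a=\max_\ell a_\ell$. Equation \ref{e:int} gives $\max\{a,\log N\}^q\ge cN$. For large $N$ this forces $a\ge cN^{1/q}>1$, and some matrix has $Na$ nonzero entries.
\end{proof}

\begin{rmk}
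In the plane, the numbers of active units per input for $L=1,2,3,4$ have orders $N$, $N^{1/3}$, $N^{1/5}$ and $N^{1/7}$. The lower bound allows every weight to depend on the labels, while in the construction only the output weights do. Thus the block-diagonal form that Huang (2022) regards as ideal (its equation 7.18) attains the optimal order.
\end{rmk}

\section{Discussion}
For log-concave data, the quantity $\Gamma=(a_1\cdots a_{L-1})^na_L$ plays the role of the number of parameters. Each of the first $L-1$ layers spends its activity on dividing the input space, and enters with exponent $n$. The last hidden layer spends it on fitting values, and enters with exponent $1$. A sparse interpolation matrix must therefore be paid for in the earlier layers, at the rate given by equation \ref{e:int}.

Some assumption on the data is necessary. Distinct points on a sphere can each be cut off by one hyperplane, so a three-layer network fits any labels on them with one active unit per point. The use of ReLUs also matters, since a layer that selects its largest unit can realize the nearest-neighbor rule with one active unit. On the other hand, only the dimension of the affine span of the data is relevant. If $\mu$ satisfies assumption \ref{a:mu} within an $n$-dimensional affine subspace of a larger input space, restricting the network to that subspace gives the same results.

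We have not optimized the dependence of the constants on $n$ and $L$. The rates themselves become slow when $nL$ is large, and theorems \ref{t:prunelow} and \ref{t:genlow} show that any guarantee based only on activation counts must do so. Those two theorems concern the ball, and the exact pruning and generalization rates for other distributions, such as the Gaussian, remain open. So does the question of whether training finds solutions as sparse as those of corollary \ref{c:law}.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abdelkader, A., and Mount, D. M. (2018). Economical Delone sets for approximating convex bodies. \emph{SWAT}.
\item Anthony, M., and Shawe-Taylor, J. (1993). A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47, 207--217.
\item Awasthi, P., Dikkala, N., Kamath, P., and Meka, R. (2024). Learning neural networks with sparse activations. \emph{COLT}. arXiv:2406.17989.
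\item B\'ar\'any, I. (2008). Random points and lattice points in convex bodies. \emph{Bulletin of the AMS}, 45, 339--365.
\item B\'ar\'any, I., and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. \emph{Mathematika}, 35, 274--291.
\item Belcak, P., and Wattenhofer, R. (2023). Fast feedforward networks. arXiv:2308.14711.
\item Devroye, L., Gy\"orfi, L., and Lugosi, G. (1996). \emph{A Probabilistic Theory of Pattern Recognition}. Springer.
\item Ewald, G., Larman, D. G., and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. \emph{Mathematika}, 17, 1--20.
\item Glorot, X., Bordes, A., and Bengio, Y. (2011). Deep sparse rectifier neural networks. \emph{AISTATS}.
\item Hu, H., Peng, R., Tai, Y.-W., and Tang, C.-K. (2016). Network trimming: A data-driven neuron pruning approach towards efficient deep architectures. arXiv:1607.03250.
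\item Huang, C. (2022). Universal solutions of feedforward ReLU networks for interpolations. arXiv:2208.07498.
\item John, F. (1948). Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R. Courant}, 187--204.
\item Li, X., Sha, Z., Jiang, J., Gao, J., and Han, A. (2026). Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130.
\item Li, Z., et al. (2023). The lazy neuron phenomenon: On emergence of activation sparsity in transformers. \emph{ICLR}.
\item Liang, T., Cloninger, A., Parhi, R., and Wang, Y.-X. (2025). Generalization below the edge of stability: The role of data geometry. arXiv:2510.18120.
\item Muthukumar, R., and Sulam, J. (2023). Sparsity-aware generalization theory for deep neural networks. \emph{COLT}. arXiv:2307.00426.
\item Raghu, M., Poole, B., Kleinberg, J., Ganguli, S., and Sohl-Dickstein, J. (2017). On the expressive power of deep neural networks. \emph{ICML}.
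\item Uchizawa, K., and Abe, H. (2021). Exponential lower bounds for threshold circuits of sub-linear depth and energy. arXiv:2107.00223.
\item Uchizawa, K., Douglas, R., and Maass, W. (2006). On the computational power of threshold circuits with sparse activity. \emph{Neural Computation}, 18, 2994--3008.
\item Zhang, C., Bengio, S., Hardt, M., Recht, B., and Vinyals, O. (2017). Understanding deep learning requires rethinking generalization. \emph{ICLR}.
\end{list}}

\end{document}
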